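# The Exact Price of Unknown Influence Relations in Long-Term Rehearsal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term *avoiding undesired future* (AUF) problem asks for alterations that bring the average of $L$ outcomes into a desired region. Its existing optimality theory assumes that the influence relations are known. We determine exactly what this knowledge is worth. Suppose that the alterations have $r$ degrees of freedom, that the long-run noise level is $\sigma$, and that some unknown plan puts the mean outcome at depth $\gamma$ inside a convex region. With $N$ balanced observational records, the minimax failure probability is

$$\exp\left(-(1+o(1))\,\frac{\gamma^2}{2\sigma^2\left(\frac1L+\frac{r}{N+L}\right)}\right).$$

The law holds for every compact alteration domain and every convex region. Its leading term does not depend on the graph, the lags, the hidden variables or the number of outcomes. With no data and no graph, exactly $r+1$ times as many rounds are needed as with the true model. The optimal method feeds the observational data into its estimate at a constant rate over the horizon. For $K$ alterations with arbitrary bounded outcome laws, we show that the corresponding price is exactly a factor $K$. As a by-product, we obtain the sharp constant in the minimax high-confidence regret of linear bandits.

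## 1 Introduction

A model that forecasts a bad outcome does not say how to prevent it. Zhou [1] called this second task *avoiding undesired future* (AUF). He argued that it needs more than correlation and less than a full causal model. *Rehearsal learning* [2–5] pursues this idea by learning *influence relations* and using them to choose alterations.

Consider a manager who adjusts a few allocation weights each month, and whose average results must meet several requirements at a deadline. The surrounding economy has many variables, most of them unobserved. Historical records say something about the effect of the weights, and each month says a little more. However, every month spent learning also counts toward the average. How much less reliable is this manager than one who knows the whole system?

Du et al. [6] introduced this long-term problem. For a known linear system with unbounded alterations, they reduce it to a quadratic program and show that feedback lowers the variance of the average. They also show that $N$ observational samples, with a given graph, determine the recommended alteration to within $O(1/\sqrt N)$. These results do not say what AUF probability is attainable when the system is unknown. Nor do they say how data trade against time, or what can be done when the data identify nothing.

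We answer these questions for bounded alterations. Let $\gamma$ be the depth inside the desired region that the best plan can give to the mean outcome. In the worst case, an informed decision maker fails like a Gaussian of variance $\sigma^2/L$ that deviates by $\gamma$. We prove that for an uninformed one this variance becomes exactly

$$\sigma^2\Big(\frac1L+\frac{r}{N+L}\Big).\tag{1}$$

The second term is the whole price of not knowing the system. It counts only the $r$ directions in which one can act. This gives a quantitative form to the thesis that decisions need much less than a causal model.

Tools from bandit theory give bounds of this kind up to constant or logarithmic factors. Here the factor is the quantity of interest, so no step may lose one. Three observations make this possible.

- With a small learning rate, the bias of the current estimate cancels against the noise in an exponential supermartingale.
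- What remains depends only on known quantities, so it can be optimized without randomization.
- If the observational data receive weight $t/L$ at time $t$, they reduce the cost of learning by the same amount in every round.

Our contributions are as follows.

1. We give a deterministic method that needs no graph, and bound its failure probability for any observational design (Thm. 3.5).
2. We prove a lower bound for all policies (Thm. 3.6). Together these give the law (1), and its extension to variables with different amounts of data (Thm. 3.7).
3. We deduce the sharp high-confidence regret of linear bandits (Cor. 3.8).
4. For $K$ alterations with arbitrary nonlinear, non-additive mechanisms, we show that ignorance divides the Cramér exponent by exactly $K$ (Thm. 3.9).

## 2 Preliminaries

In the linear structural rehearsal model (SRM) of [6], altering the actionable variables to $z_t$ turns the structural equations into a recursion

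$$\mathbf V_t=\Gamma\mathbf V_{t-1}+Uz_t+b+\varepsilon_t,\qquad Y_t=E_y\mathbf V_t\in\mathbb R^d. \tag{2}$$

We allow a constant term $b$. The vector $\mathbf V_t$ may contain unobserved variables and any finite number of lags.

A random vector $X$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle w,X\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. Norms are Euclidean or Frobenius. For $G\succeq0$ we write $\|H\|_G=\|HG^{1/2}\|$, and $G^+$ is the pseudo-inverse.

The alteration domain $\Delta\subset\mathbb R^r$ is compact and has affine hull $\mathbb R^r$. We use the Kiefer–Wolfowitz theorem [7] in its affine form. It gives a finitely supported distribution $\xi_\Delta$ on $\Delta$, with mean $\bar z$ and covariance $\Sigma_\Delta\succ0$, such that

$$(z-\bar z)^{\mathsf T}\Sigma_\Delta^{-1}(z-\bar z)\le r\quad\text{on }\Delta,\quad\text{with equality on the support of }\xi_\Delta. \tag{3}$$

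## 3 The proposed approach

Sec. 3.1 formulates the problem, and Sec. 3.2 reduces the cost of learning to a one-round inequality. Sec. 3.3 gives two methods, and Sec. 3.4 states their guarantees and the matching lower bounds. Proofs are in Appx. B.

### 3.1 Formulation

In rounds $t=1,\dots,L$, a policy chooses $z_t\in\Delta$ from everything observed so far and then sees $Y_t$. It *fails* if $\bar Y=\frac1L\sum_tY_t\notin\mathcal S$. The desired region $\mathcal S\ne\mathbb R^d$ is nonempty, closed and convex.

A *response* is an affine map $\theta(z)=c+Hz$ into $\mathbb R^d$. Let $\Theta_B$ be the set of responses with $\|\theta(z)\|\le B$ on $\Delta$. The observational data are summarized by an estimate $\hat H$ and a known precision matrix $G\succeq0$. The case $G=0$ means that there are no usable data.

**Assumption 3.1.** There are a response $\theta^\star=(c^\star,H^\star)\in\Theta_B$, noise vectors $e_t$ and random variables $h_t\ge0$ with the following properties. Here $(\mathcal F_t)$ is a filtration to which $Y_t$ and $e_t$ are adapted, and $\hat H$ is $\mathcal F_0$-measurable.

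1. **(Long-run response)** Whenever $z_s=\dots=z_t=z$,
$$\Big\|\sum_{i=s}^t\big(Y_i-\theta^\star(z)-e_i\big)\Big\|\le h_{s-1}+h_t .$$
Moreover, $\mathbb E\exp\big(\sum_{t=0}^Lh_t^2/B^2\big)\le e^L$.
2. **(Noise)** Given $\mathcal F_{t-1}$, the vector $e_t$ is $\sigma$-sub-Gaussian.
3. **(Data)** The matrix $(\hat H-H^\star)G^{1/2}$ is $\sigma$-sub-Gaussian.

The system is *static* if $h_t\equiv0$.

**Proposition 3.2.** *In Eq. (2), let $\Gamma$ have spectral radius below one, let $\mathbf V_0$ be fixed, and let the $\varepsilon_t$ be i.i.d., sub-Gaussian and independent of the data. Put $R=E_y(I-\Gamma)^{-1}$. Then items 1 and 2 hold with $\theta^\star(z)=R(Uz+b)$, $e_t=R\varepsilon_t$, and some $B,\sigma$ independent of $L$.*

**Remark.** Nonlinear effects are covered by replacing $z$ with a feature vector. In particular, $K$ alterations with arbitrary effects are the vertices of a simplex, with $r=K-1$. Item 3 holds for least squares on $N$ independent unconfounded static records, where $G$ is the centered scatter matrix of the recorded alterations. Records spread according to $\xi_\Delta$ give $G=N\Sigma_\Delta$. An effect that the data do not identify receives precision zero.

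Define the *depth* of a point and the *margin* of a response by

$$D(y)=\inf_{\|w\|=1}\ \sup_{s\in\mathcal S}\ \langle w,s-y\rangle,\qquad u(\theta)=\max_{y\in\operatorname{conv}\theta(\Delta)}D(y).$$

The function $D$ is concave and 1-Lipschitz. For $\gamma\ge0$, we have $D(y)\ge\gamma$ exactly when $\mathcal S$ contains the ball of radius $\gamma$ about $y$. We study the minimax failure probability

$$p^\star=\inf_{\text{policies}}\ \sup_{\text{systems with }u(\theta^\star)\ge\gamma}\ \mathbb P(\bar Y\notin\mathcal S), \tag{4}$$

where the systems satisfy Ass. 3.1 and $0<\gamma\le B$.

If the policy is told the system, the corresponding value is $\exp(-(1+o(1))L\gamma^2/2\sigma^2)$. It is attained by following the best mixture of alterations. It cannot be improved when $H^\star=0$ and the noise is Gaussian.

### 3.2 A one-round reformulation of the cost of learning

Put $W=G/L$, and let $\Sigma_\xi$ denote the covariance of a distribution $\xi$ on $\Delta$. The number of directions that remain to be learned is measured by

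$$\kappa=\sup_\xi\ \operatorname{tr}\big(\Sigma_\xi(\Sigma_\xi+W)^+\big)\in[0,r].$$

This quantity is nonincreasing in $G$. Throughout, we set

$$a=\frac{\gamma}{1+\kappa},\qquad \lambda=\frac{L\gamma^2}{2\sigma^2(1+\kappa)}. \tag{5}$$

We call the data *balanced* if $\Delta=\Delta_1\times\dots\times\Delta_J$ with $\Delta_j\subset\mathbb R^{r_j}$, and $G$ is block diagonal with blocks $N_j\Sigma_{\Delta_j}$, where $N_j\ge0$. The case $J=1$ allows any domain. A box with any diagonal $G$ is also balanced, and so is $G=0$.

**Proposition 3.3.** *For balanced data, $\kappa=\sum_j r_jL/(N_j+L)$.*

Let $g(\nu)=\sup_y\{D(y)-\langle\nu,y\rangle\}$. This function is convex and lower semicontinuous, and it is infinite outside the unit ball. By Fenchel duality,

$$D(y)=\min_\nu\{g(\nu)+\langle\nu,y\rangle\}. \tag{6}$$

Let $q$ be a finitely supported distribution over responses, with mean $\bar\theta=(\bar c,\bar H)$. Its disagreement at $z$ and its disagreement on the data are

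$$v(z)=\mathbb E_q\|\theta(z)-\bar\theta(z)\|^2,\qquad v^{\rm obs}=\mathbb E_q\|H-\bar H\|_W^2 .$$

**Proposition 3.4.** *Let $g(\nu)<\infty$ and $0\le\eta<1$. Let $z^\circ$ maximize $2a\langle\nu,\bar\theta(z)\rangle+(1-\eta)v(z)$ over $\Delta$. Then*

$$2a\,\mathbb E_qu(\theta)\le2a\big(g(\nu)+\langle\nu,\bar\theta(z^\circ)\rangle\big)+(1-\eta)\big(v(z^\circ)+v^{\rm obs}\big)+\frac{a^2\kappa}{1-\eta}.$$

Thus one alteration nearly delivers what the candidates promise, unless they disagree at that alteration or on the data. This is a centered form of the information-ratio and decoupling inequalities of [8, 9].

### 3.3 Rehearsal learning methods without the model

**A paced approach.** Alg. 1 keeps weights on candidate responses. A candidate is penalized for prediction error and rewarded for promising a large margin. Each alteration is held for a *slot* of about $\ell$ rounds, so that lagged effects become negligible. For static systems, $\ell=1$.

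The parameters are $\eta\in(0,\frac12]$ and an integer $1\le\ell\le L$. For a sufficiently large constant $C_0$, put

$$M=C_0\eta^{-1}\sqrt{\log L},\qquad\beta=\frac{\eta}{C_0\ell M^2},\qquad\rho=\sqrt{\ell L}.$$

> **Algorithm 1** Paced Replay
>
> **Input:** $L,\Delta,\mathcal S,\gamma,B$, data $(\hat H,G)$, parameters $\eta,\ell$
>
> 1. Project $\hat H$ onto the slopes of $\Theta_B$ in the seminorm $\|\cdot\|_G$.
> 2. Split the rounds into consecutive slots of lengths $\ell_i\in[\ell,2\ell)$. Put $t_i=\ell_1+\dots+\ell_i$.
> 3. Let $q_1$ be uniform on a smallest $(1/L)$-net of $\Theta_B$ in the supremum norm on $\Delta$. Put $x_0=0$.
> 4. **For** each slot $i$:
>    - Set $\nu_i=\arg\min_\nu\{t_ig(\nu)+\langle\nu,x_{i-1}\rangle+\frac\rho2\|\nu\|^2\}$.
>    - Choose $z^i$ as in Prop. 3.4, applied to $q_i$ and $\nu_i$. Hold it throughout the slot.
>    - Observe the slot average $y_i$, and put $x_i=x_{i-1}+\ell_iy_i$.
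>    - Put $f_i(\theta)=\|y_i-\theta(z^i)\|^2+\|H-\hat H\|_W^2-2a\,u(\theta)$.
>    - If $\|y_i\|\le M$, set $q_{i+1}\propto q_ie^{-\beta\ell_if_i}$. Otherwise set $q_{i+1}=q_i$.

The data are not absorbed into $q_1$. Each round charges a fraction $1/L$ of the data misfit $\|H-\hat H\|_G^2$. This makes the term $v^{\rm obs}$ of Prop. 3.4 available in every round.

**A distribution-free approach.** Now let $\Delta$ have $K$ elements. Suppose that, given the past and $z_t=z$, the outcome has an unknown law $P_z$ on the ball of radius $B$. A convex function $\psi:\mathbb R^d\to\mathbb R$ replaces the pair $(\gamma,\sigma)$. Let $\mathcal P(\psi)$ be the class of systems with

$$\min_z\ \log\mathbb E_{P_z}e^{\langle\omega,Y\rangle}\le\psi(\omega)\qquad\text{for all }\omega\in\mathbb R^d. \tag{7}$$

For example, (7) holds if $\psi$ bounds the average cumulant generating function of some fixed schedule of alterations. The other alterations are then unrestricted.

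> **Algorithm 2** Smallest Account
>
> **Input:** $L,\psi$, a closed ball $\Omega\subset\mathbb R^d$ about $0$, a finite net $\mathcal N\subset\Omega$
>
> 1. Set $A(\omega,z)=0$ for all $\omega\in\mathcal N$ and $z\in\Delta$.
> 2. **For** $t=1,\dots,L$:
>    - Take the current iterate of projected online supergradient ascent on $\Omega$, run with step $L^{-1/2}$ on the payoffs $\phi_s(\omega)=\langle\omega,Y_s\rangle-\psi(\omega)$, $s<t$.
>    - Let $\omega_t$ be a nearest point of $\mathcal N$ to that iterate.
>    - Play $z_t\in\arg\min_zA(\omega_t,z)$, and add $\phi_t(\omega_t)$ to $A(\omega_t,z_t)$.

### 3.4 Theoretical analysis

In Thm. 3.5 and its proof, constants depend only on $\Delta,d,B,\sigma$ and an upper bound on $\|W\|$. We assume $L\ge3$.

**Theorem 3.5.** *Under Ass. 3.1, for any $G$, Alg. 1 satisfies*

$$\mathbb P\big(D(\bar Y)\le u(\theta^\star)-\gamma\big)\le e^{-\lambda+C\Xi},\qquad\Xi=\eta\lambda+\frac{\ell\log^2L}{\eta^3}+\frac{L}{\eta\ell}.$$

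*For static systems the last term of $\Xi$ can be omitted. If $u(\theta^\star)\ge\gamma$, the bound applies to the failure probability.*

**Theorem 3.6.** *Let the data be balanced. Suppose that some $s_0$ has $D(s_0)=\gamma$ and $\|s_0\|+2\gamma\le B$. Then for every policy there is a static Gaussian system with margin at least $\gamma$ on which*

$$\mathbb P(\bar Y\notin\mathcal S)\ge\frac{e^{-\lambda}}{3+4\sqrt\lambda}.$$

*For $J=1$, this remains true if the data are replaced by $N=N_1$ adaptively chosen experiments in $\Delta$ that do not count toward $\bar Y$.*

Such an $s_0$ exists whenever $\mathcal S$ contains a ball of radius $\gamma$ and $B$ is large enough. The two bounds give our main result.

**Theorem 3.7.** *Fix $\Delta,\mathcal S,B,\sigma$, and let $L\to\infty$ under the hypotheses of Thm. 3.6. The numbers $N_j$ may vary arbitrarily with $L$. If $\gamma$ is fixed, then*

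$$-\log p^\star=(1+o(1))\ \frac{\gamma^2}{2\sigma^2\Big(\dfrac1L+\displaystyle\sum_{j=1}^J\frac{r_j}{N_j+L}\Big)} .$$

*The same holds for varying $\gamma$ if $L\gamma^2\gg\sqrt L\log L$. For the class of static systems, $L\gamma^2\gg\log^2L$ suffices.*

Without data, the exponent is the informed one divided by $r+1$. In the learning term, one balanced record is worth exactly one round. No design of $N$ experiments is worth more than $N$ balanced records. If $\Delta$ is a box and all effects but $k$ are known precisely, the factor is $k+1$.

Taking $d=1$ and $\mathcal S=[0,\infty)$ gives $D(y)=y$ and a statement about bandits.

**Corollary 3.8.** *Consider static scalar systems without data, and the realized regret $\mathcal R=L\max_z\theta^\star(z)-\sum_tY_t$. Let $\log^2L\ll\log(1/\delta)\ll L$. The infimum of the $x$ for which some policy guarantees $\mathbb P(\mathcal R>x)\le\delta$ on all such systems is*

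$$(1+o(1))\,\sigma\sqrt{2(r+1)L\log(1/\delta)} .$$

The factor $r+1$ equals $K$ for $K$ unrelated alterations. The next result shows that this factor does not depend on Gaussian noise. Let $\psi^*$ be the convex conjugate of $\psi$, and put

$$E_\psi=\inf\{\psi^*(y):\|y\|\le B,\ y\notin\operatorname{int}\mathcal S\}.$$

**Theorem 3.9.** *The following hold for all sufficiently large $L$.*

*(a) Let $E<E_\psi$. With suitable $\Omega$ and $\mathcal N$, Alg. 2 fails with probability at most $e^{-LE/K}$ on every system in $\mathcal P(\psi)$. A policy that is told the system achieves $e^{-LE}$.*

*(b) Let $\psi$ be the cumulant generating function of a law with a density on the ball of radius $B$, and let $E_\psi<E<\infty$. Every policy fails with probability at least $e^{-LE/K}$ on some system in $\mathcal P(\psi)$. On some system in the class, even an informed policy fails with probability at least $e^{-LE}$.*

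## 4 Related work

**Rehearsal learning.** Qin et al. [2] introduced the SRM. Later work treats costs and drifting parameters [3], optimal single-round decisions [4], and nonparametric mechanisms with consistency guarantees [5]. The long-term objective and the recursion (2) come from Du et al. [6]. These works do not determine the best AUF probability attainable with an unknown system.

**Bandits and approachability.** Steering an average into a convex set is Blackwell's approachability problem [10]; see [11] for its fast and slow rates in a known game. Choosing directions by online convex optimization follows [12]. Agrawal and Devanur [13] treat bandit feedback and concave objectives, with bounds that are optimal up to constant and logarithmic factors. High-probability regret bounds appear in [14, 15], and lower bounds in [16]. Regret tails are studied in [17, 18]. To our knowledge, neither the sharp constant of Cor. 3.8 nor the exact dependence on historical data in Thm. 3.7 was known.

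**Sources of the techniques.** Rewarding optimistic models goes back to Kumar and Becker [19]. Its exponential-weights form is Zhang's Feel-Good Thompson sampling [9], which builds on the information ratio of Russo and Van Roy [8]. Optimizing the balance between promised value and estimation error is the estimation-to-decisions principle [20]. Our direction update is regularized dual averaging [21]. Using historical data gradually appears, for computational reasons, in [22]. For a single $\omega$, Alg. 2 is the satisficing rule of [23]. What we add is the analysis without loss in the constant, the constant-rate weighting of the data, and the matching lower bounds.

## 5 Examples

The numbers below are consequences of the theory; we report no experiments.

**The value of data.** For $J=1$, the attainable fraction of the informed exponent is $(N+L)/(N+(r+1)L)$.

| | $N=0$ | $N=L$ | $N=10L$ |
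|---|---|---|---|
| $r=1$ | 1/2 | 2/3 | 11/12 |
| $r=4$ | 1/5 | 1/3 | 11/15 |
| $r=7$ | 1/8 | 2/9 | 11/18 |

**Estimating first is not enough.** Take two alterations, Gaussian noise, no data, $\mathcal S=[0,\infty)$ and $\gamma<B$. Consider the rule that tries each alteration for $fL$ rounds and then keeps the one with the larger sample mean. To succeed when the means are $(\gamma,-B)$, it needs $f\le\gamma/(\gamma+B)$.

When the means are $(\gamma,-\gamma)$, this rule commits wrongly and fails with probability $\exp(-(f\gamma^2/\sigma^2+o(1))L)$. Its exponent is therefore at most $L\gamma^3/(B\sigma^2)$. The optimal exponent is $L\gamma^2/(4\sigma^2)$, which is larger by an unbounded factor as $\gamma/B\to0$.

## 6 Conclusion

We determined the minimax reliability of long-term AUF when the influence relations are unknown. Ignorance adds $\sigma^2r/(N+L)$ to the effective variance of the average outcome, however large the underlying system is. For a finite menu without data, it divides the exponent by the number of alterations. Two questions remain open: the exact exponent for unbalanced observational designs, and whether it can be attained in time polynomial in the dimensions.

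## A Discussion of the approach

The results are minimax statements. On an individual system with spare range in its alterations, feedback can do better, as it does in [6]. The lower-order terms depend on $d$ and on the size of the transients. The net in Alg. 1 has $O(L^{d(r+1)})$ elements. For unbalanced data, Thm. 3.5 holds, but we do not claim that it is tight.

The margin $\gamma$ is an input to Alg. 1, and some input of this kind is necessary. The following observation is in the spirit of [17, 18].

**Proposition A.1.** *Take two alterations, unit Gaussian noise, no data and $\mathcal S=[0,\infty)$. Let $0<\epsilon<\frac12$. Suppose that a sequence of policies succeeds with probability tending to one when the means are $(\epsilon,-1)$. Then it fails with probability at least $e^{-(6\epsilon+o(1))L}$ when the means are $(\epsilon,1)$.*

So a method that handles every positive margin has worst-case exponent $o(L)$ on systems of margin one.

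*Proof.* Under the means $(\epsilon,-1)$, the noise sums to $o(L)$ with probability tending to one. Success then forces at most $(\epsilon+o(1))L$ uses of the second alteration.

Let $\mathbb Q$ follow these means for $\lfloor(1-2\epsilon)L\rfloor$ rounds, and give both alterations mean $-1$ afterwards. With $\mathbb Q$-probability tending to one, the policy fails, and the mean differs from that of the system $(\epsilon,1)$ in at most $(3\epsilon+o(1))L$ rounds. Each difference is at most $2$.

The log-likelihood ratio of $\mathbb Q$ to that system is half the sum of the squared differences, plus a martingale of variance $O(L)$. It is therefore at most $(6\epsilon+o(1))L$ with $\mathbb Q$-probability tending to one. Changing measure gives the claim. ∎

## B Proofs

We use one standard inequality. If $X\in\mathbb R^k$ is $\sigma$-sub-Gaussian and $0\le s<1$, then

$$\mathbb E\exp\big(s\|X\|^2/2\sigma^2\big)\le(1-s)^{-k/2}. \tag{8}$$

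Indeed, the left side equals $\mathbb E\exp(\sqrt s\langle Z,X\rangle/\sigma)$ for an independent standard Gaussian $Z$. This is at most $\mathbb E\exp(s\|Z\|^2/2)$.

### B.1 Proof of Prop. 3.2

Subtract $\Gamma\mathbf V_t$ from both sides of (2) and multiply by $R$. This gives

$$Y_t=R(Uz_t+b)+R\varepsilon_t+R\Gamma(\mathbf V_{t-1}-\mathbf V_t).$$

The last term telescopes, so we take $h_t=\|R\Gamma\mathbf V_t\|$. Since $\sum_k\|\Gamma^k\|<\infty$ and $\Delta$ is bounded, Young's convolution inequality gives $\sum_th_t^2\le C(L+\sum_t\|\varepsilon_t\|^2)$. By (8) and independence, the moment condition holds for large $B$. Item 2 holds because a linear image of a sub-Gaussian vector is sub-Gaussian. ∎

### B.2 Proof of Prop. 3.3

Change coordinates affinely in each factor so that $\xi_{\Delta_j}$ has mean zero and identity covariance. This leaves $\kappa$ and $\|H\|_G$ unchanged. By (3), the $j$-th block of every $z\in\Delta$ satisfies $\|z_{(j)}\|^2\le r_j$. The matrix $W$ is now diagonal, with entries $\alpha_j=N_j/L$ in block $j$.

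Fix $\Sigma=\Sigma_\xi$ and $\tau>0$, and let $w_k$ be the diagonal entries of $W+\tau I$. Every positive definite $A$ satisfies $(A^{-1})_{kk}\ge1/A_{kk}$. Hence

$$\operatorname{tr}\big(\Sigma(\Sigma+W+\tau I)^{-1}\big)=r-\sum_kw_k\big[(\Sigma+W+\tau I)^{-1}\big]_{kk}\le\sum_k\frac{\Sigma_{kk}}{\Sigma_{kk}+w_k}\le\sum_j\frac{r_j}{1+\alpha_j}.$$

The last step uses Jensen's inequality, since the entries $\Sigma_{kk}$ in block $j$ sum to at most $r_j$. As $\tau\downarrow0$, the left side tends to $\operatorname{tr}(\Sigma(\Sigma+W)^+)$. The product of the $\xi_{\Delta_j}$ has $\Sigma=I$ and attains the bound. ∎

### B.3 Proof of Prop. 3.4

For each $\theta$, let $z_\theta\in\Delta$ maximize $\langle\nu,\theta(z)\rangle$. By (6), $u(\theta)\le g(\nu)+\langle\nu,\theta(z_\theta)\rangle$.

Let $\xi$ be the law of $z_\theta$ under $q$, with mean $\bar z$ and covariance $\Sigma$. Since $\theta-\bar\theta$ has mean zero,

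$$\mathbb E_q\,\theta(z_\theta)=\mathbb E_\xi\,\bar\theta(z)+\mathbb E_q(H-\bar H)(z_\theta-\bar z).$$

Put $A=\Sigma+W$. The vector $z_\theta-\bar z$ lies in the range of $A$. By Cauchy–Schwarz,

$$\big\|\mathbb E_q(H-\bar H)(z_\theta-\bar z)\big\|^2\le\operatorname{tr}(\Sigma A^+)\ \mathbb E_q\|H-\bar H\|_A^2\le\kappa\big(\mathbb E_\xi v(z)+v^{\rm obs}\big).$$

The last step uses $\mathbb E_\xi v(z)=v(\bar z)+\mathbb E_q\|H-\bar H\|_\Sigma^2$.

Now $\|\nu\|\le1$, and $2a\sqrt{\kappa x}\le(1-\eta)x+a^2\kappa/(1-\eta)$ for $x\ge0$. Therefore

$$2a\,\mathbb E_qu(\theta)\le2ag(\nu)+\mathbb E_\xi\big[2a\langle\nu,\bar\theta(z)\rangle+(1-\eta)v(z)\big]+(1-\eta)v^{\rm obs}+\frac{a^2\kappa}{1-\eta}.$$

The bracket is largest at $z^\circ$. ∎

### B.4 Proof of Thm. 3.5

Line 1 of Alg. 1 does not increase $\|\hat H-H^\star\|_G$. After it, $\|H-\hat H\|_W\le C$ on $\Theta_B$. From (5) and $\gamma\le B$,

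$$La^2(1+\kappa)=aL\gamma=2\sigma^2\lambda,\qquad a\le B,\qquad\lambda\le CL. \tag{9}$$

Write $u^\star=u(\theta^\star)$. Let $\bar\theta_i$, $v_i=v(z^i)$ and $v_i^{\rm obs}$ refer to $q_i$. Put

$$\bar e_i=y_i-\theta^\star(z^i),\qquad w_i=\bar\theta_i(z^i)-a\nu_i-\theta^\star(z^i).$$

The vector $w_i$ is determined before slot $i$ begins, and $\|w_i\|\le3B$. Call slot $i$ *regular* if $\|y_i\|\le M$. Steps 1–3 hold for every sequence of outcomes.

**Step 1: the directions.** Let

$$F_i(x)=\inf_{\nu:\,g(\nu)<\infty}\Big\{t_ig(\nu)+\langle\nu,x\rangle+\frac\rho2\|\nu\|^2\Big\},\qquad t_0=0.$$

For $i\ge1$, strong convexity shows that $F_i$ has a $(1/\rho)$-Lipschitz gradient, equal to $\nu_i$ at $x_{i-1}$. Evaluating at $\nu_i$ also gives $F_i(x_{i-1})\ge F_{i-1}(x_{i-1})+\ell_ig(\nu_i)$. Thus

$$F_i(x_i)\ge F_{i-1}(x_{i-1})+\ell_i\big(g(\nu_i)+\langle\nu_i,y_i\rangle\big)-\frac{\ell_i^2\|y_i\|^2}{2\rho}.$$

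We have $F_0(0)\ge0$. By (6), the final value is at most $LD(\bar Y)+\rho/2$. Summing gives

$$\sum_i\ell_i\big(g(\nu_i)+\langle\nu_i,y_i\rangle\big)\le LD(\bar Y)+R_1,\qquad R_1=\frac\rho2+\frac\ell\rho\sum_i\ell_i\|y_i\|^2. \tag{10}$$

**Step 2: the weights.** Take $C_0$ large enough that $M\ge\max(1,2B)$. Consider a regular slot.

- The first term of $f_i$ is $3M$-Lipschitz in $\theta(z^i)$.
- The second term is $C$-Lipschitz in $H$ for $\|\cdot\|_W$.
- The margin $u(\theta)$ varies by at most $2B$ over $\Theta_B$.

So $f_i$ has range at most $CM$, and $\operatorname{Var}_{q_i}f_i\le C(M^2v_i+v_i^{\rm obs}+a^2)$. These constants do not depend on $C_0$. For large $C_0$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ therefore gives

$$-\frac1\beta\log\mathbb E_{q_i}e^{-\beta\ell_if_i}\ge\ell_i\,\mathbb E_{q_i}f_i-\beta\ell_i^2\operatorname{Var}_{q_i}f_i\ge\ell_i\big[\mathbb E_{q_i}f_i-\eta(v_i+v_i^{\rm obs}+a^2)\big].$$

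Over the regular slots, the left sides sum to $-\beta^{-1}\log\mathbb E_{q_1}\exp(-\beta\sum_{\rm reg}\ell_if_i)$. We bound this from above by keeping only the net point nearest to $\theta^\star$. The net has at most $L^C$ points. Replacing that point by $\theta^\star$ changes $\sum_{\rm reg}\ell_if_i$ by at most $CM\le C/\beta$. Hence

$$\sum_{\rm reg}\ell_i\big[\mathbb E_{q_i}f_i-\eta(v_i+v_i^{\rm obs}+a^2)-f_i(\theta^\star)\big]\le\frac{C\log L}{\beta}. \tag{11}$$

**Step 3: a pathwise inequality.** The bias–variance decomposition gives

$$\mathbb E_{q_i}f_i\ge\|y_i-\bar\theta_i(z^i)\|^2+v_i+v_i^{\rm obs}-2a\,\mathbb E_{q_i}u(\theta).$$

Apply Prop. 3.4 and complete the square, using $y_i-\bar\theta_i(z^i)+a\nu_i=\bar e_i-w_i$ and $\|\nu_i\|\le1$. We obtain

$$\mathbb E_{q_i}f_i-\eta(v_i+v_i^{\rm obs})\ge\|\bar e_i-w_i\|^2-2a\big(g(\nu_i)+\langle\nu_i,y_i\rangle\big)-a^2-\frac{a^2\kappa}{1-\eta}.$$

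Also $f_i(\theta^\star)=\|\bar e_i\|^2+\|H^\star-\hat H\|_W^2-2au^\star$. Define

$$s_i=2a\big(u^\star-g(\nu_i)-\langle\nu_i,y_i\rangle\big)-2\langle\bar e_i,w_i\rangle+\|w_i\|^2.$$

Since $1+\eta+\kappa/(1-\eta)\le(1+2\eta)(1+\kappa)$, (9) and (11) yield

$$\sum_{\rm reg}\ell_is_i\le\|H^\star-\hat H\|_G^2+2\sigma^2\lambda(1+2\eta)+\frac{C\log L}{\beta}.$$

In an irregular slot, $\|\bar e_i\|\ge M/2$. By (6), $u^\star-g(\nu_i)\le B$. Hence $s_i\le C(1+\|\bar e_i\|)\le C'\|\bar e_i\|^2/M$ in such a slot. Put $R_2=\sum_{\rm irreg}\ell_i\|\bar e_i\|^2$. Adding these slots and using (10), we get

$$2aL\big(u^\star-D(\bar Y)\big)\le\sum_i\ell_i\big(2\langle\bar e_i,w_i\rangle-\|w_i\|^2\big)+\|H^\star-\hat H\|_G^2+2\sigma^2\lambda(1+2\eta)+C\Big(\frac{\log L}\beta+aR_1+\frac{R_2}M\Big). \tag{12}$$

**Step 4: the error terms.** Write $\bar e_i=\tilde e_i+d_i$, where $\tilde e_i$ is the average of $e_t$ over slot $i$. Given the past at the start of the slot, $\sqrt{\ell_i}\,\tilde e_i$ is $\sigma$-sub-Gaussian. Put $T=\sum_i\ell_i\|d_i\|^2$. By Ass. 3.1, $T\le\frac4\ell\sum_th_t^2$, which vanishes for static systems.

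Each of the following fails with probability at most $e^{-\lambda}$:

$$T\le\frac{CL}{\ell},\qquad\sum_i\ell_i\|\tilde e_i\|^2\le CL,\qquad\sum_i\ell_i\|\tilde e_i\|^2\,\mathbb 1\{\|\tilde e_i\|\ge M/4\}\le C(\lambda+1). \tag{13}$$

The first follows from Ass. 3.1, and the second from (8) with $s=\frac12$. Both use Markov's inequality and $\lambda\le CL$. For the third, divide a summand by $8\sigma^2$. By (8), its conditional exponential moment is at most $1+2^{d/2}e^{-M^2/128\sigma^2}$. For large $C_0$ this is at most $1+1/L$, and Markov's inequality applies.

Assume (13). Then $\sum_i\ell_i\|y_i\|^2\le CL$, so

$$aR_1\le Ca\sqrt{\ell L}\le C\sqrt{\ell\lambda}\le C(\eta\lambda+\ell/\eta).$$

In an irregular slot, either $\|\tilde e_i\|\ge\|\bar e_i\|/2\ge M/4$ or $\|d_i\|\ge\|\bar e_i\|/2$. So $R_2\le C(\lambda+1+T)$, and $R_2/M\le C\eta(\lambda+1+T)$. Moreover, $\beta^{-1}\log L\le C\eta^{-3}\ell\log^2L$. Thus the last bracket of (12) is at most $C\Xi$, and so is $T/\eta$.

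**Step 5: the main term.** Define

$$X=\sum_i\ell_i\big(2\langle\tilde e_i,w_i\rangle-(1-\eta)\|w_i\|^2\big)+\|H^\star-\hat H\|_G^2.$$

Suppose that (13) holds and $D(\bar Y)\le u^\star-\gamma$. By (9), the left side of (12) is at least $4\sigma^2\lambda$. Since $2\langle d_i,w_i\rangle\le\eta\|w_i\|^2+\|d_i\|^2/\eta$, we conclude that

$$X\ge2\sigma^2\lambda-C\Xi.$$

On the other hand, given the past at the start of slot $i$,

$$\mathbb E\exp\Big(\frac{(1-\eta)\ell_i\langle\tilde e_i,w_i\rangle}{\sigma^2}\Big)\le\exp\Big(\frac{(1-\eta)^2\ell_i\|w_i\|^2}{2\sigma^2}\Big).$$

Condition successively on the slots, and then apply (8) to the data term. This gives $\mathbb E\exp((1-\eta)X/2\sigma^2)\le\eta^{-dr/2}$. By Markov's inequality,

$$\mathbb P\big(D(\bar Y)\le u^\star-\gamma\big)\le3e^{-\lambda}+\eta^{-dr/2}e^{-(1-\eta)\lambda+C\Xi}\le e^{-\lambda+C'\Xi}.\qquad∎$$

### B.5 Proof of Thm. 3.6

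Use the coordinates of Appx. B.2, so that $\kappa=\sum_jr_j/(1+\alpha_j)$. Let $y_0$ be a boundary point of $\mathcal S$ nearest to $s_0$, and put $\nu=(s_0-y_0)/\gamma$. A hyperplane supporting $\mathcal S$ at $y_0$ also supports the ball of radius $\gamma$ about $s_0$. Hence $\mathcal S\subseteq\{y:\langle\nu,y-y_0\rangle\ge0\}$.

**The systems.** Draw $\zeta$ from the product of the $\xi_{\Delta_j}$. Let $b_\zeta\in\mathbb R^r$ have blocks $a\zeta_{(j)}/(1+\alpha_j)$. Define

$$m_\zeta(z)=a+\langle b_\zeta,z\rangle,\qquad\theta_\zeta(z)=y_0+m_\zeta(z)\,\nu,\qquad H_\zeta=\nu b_\zeta^{\mathsf T}.$$

By (3), $m_\zeta(\zeta)=a(1+\kappa)=\gamma$ and $|m_\zeta|\le\gamma$ on $\Delta$. So $\theta_\zeta\in\Theta_B$. Also $\theta_\zeta(\zeta)=s_0$, so the margin is at least $\gamma$.

Under $\mathbb P_\zeta$, the outcome is $Y_t=\theta_\zeta(z_t)+e_t$ with independent $e_t\sim\mathcal N(0,\sigma^2I)$. Each column of $\hat H$ in block $j$ is the corresponding column of $H_\zeta$ plus independent $\mathcal N(0,\sigma^2I/N_j)$ noise. If $N_j=0$, the column is zero. Let $\mathbb Q$ be defined in the same way from the constant response $y_0$.

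**The likelihood ratio.** For any policy, randomized or not,

$$\log\frac{d\mathbb P_\zeta}{d\mathbb Q}=\frac1{\sigma^2}\Big[\sum_tm_\zeta(z_t)\langle\nu,Y_t-y_0\rangle+\operatorname{tr}(H_\zeta G\hat H^{\mathsf T})\Big]-\frac1{2\sigma^2}\Big[\sum_tm_\zeta(z_t)^2+\|H_\zeta\|_G^2\Big].$$

We average over $\zeta$ with the observations fixed. We have $\mathbb E_\zeta b_\zeta=0$. For every $z\in\Delta$,

$$\mathbb E_\zeta m_\zeta(z)^2\le a^2+a^2\sum_j\frac{r_j}{(1+\alpha_j)^2},\qquad\|H_\zeta\|_G^2=La^2\sum_j\frac{\alpha_jr_j}{(1+\alpha_j)^2}.$$

So the second bracket averages to at most $La^2(1+\kappa)=2\sigma^2\lambda$. The first bracket averages to $aZ$, where $Z=\sum_t\langle\nu,Y_t-y_0\rangle$. By Jensen's inequality,

$$\mathbb E_\zeta\frac{d\mathbb P_\zeta}{d\mathbb Q}\ge e^{aZ/\sigma^2-\lambda}.$$

Under $\mathbb Q$, we have $Z\sim\mathcal N(0,L\sigma^2)$ whatever the policy does, and $Z<0$ implies failure. Put $x=a\sqrt L/\sigma\le\sqrt{2\lambda}$, and let $\Phi$ be the standard normal distribution function. The usual lower bound on Mills' ratio gives

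$$\mathbb E_\zeta\mathbb P_\zeta(\bar Y\notin\mathcal S)\ge e^{-\lambda}e^{x^2/2}\Phi(-x)\ge\frac{e^{-\lambda}}{\sqrt{2\pi}\,(1+x)}\ge\frac{e^{-\lambda}}{3+4\sqrt\lambda}.$$

Some $\zeta$ attains at least this average.

**Adaptive experiments.** Let $J=1$. Under $\mathbb Q$, give each of the $N$ experiments the mean $y_0+a\nu$. An experiment at $z$ adds to the first bracket a term linear in $b_\zeta$, which averages to zero. It adds $\langle b_\zeta,z\rangle^2$ to the second bracket, which averages to at most $a^2r/(1+\alpha_1)^2$. The total is at most the value of $\|H_\zeta\|_G^2$ used above, so the same bound follows. ∎

### B.6 Proofs of Thm. 3.7 and Cor. 3.8

By Prop. 3.3, the fraction in Thm. 3.7 equals $\lambda$, which has order $L\gamma^2$ and tends to infinity. Thm. 3.6 gives $-\log p^\star\le(1+o(1))\lambda$.

For the converse, fix $A\ge1$ and replace each $N_j$ by $\min(N_j,AL)$. This multiplies $(\hat H-H^\star)G^{1/2}$ by a contraction, so item 3 of Ass. 3.1 still holds. Now $\|W\|$ is bounded, and $\kappa$ has increased by at most $r/A$.

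Apply Thm. 3.5 with a fixed $\eta$. Take $\ell=1$ for static systems and $\ell=\lceil\sqrt L/\log L\rceil$ otherwise. In both cases $\Xi\le(\eta+o(1))\lambda$. Hence

$$\liminf\frac{-\log p^\star}{\lambda}\ge\frac1{1+r/A}-C_A\,\eta .$$

Let $\eta\to0$ and then $A\to\infty$. This proves Thm. 3.7.

For Cor. 3.8, take $\mathcal S=[0,\infty)$ and $G=0$. Then $\kappa=r$ and $\mathcal R=L(u^\star-D(\bar Y))$. Fix $\epsilon\in(0,1)$, and choose $\gamma_\pm$ so that $\lambda=(1\pm\epsilon)\log(1/\delta)$. Both values tend to zero.

For small $\eta$ and large $L$, Thm. 3.5 gives $\mathbb P(\mathcal R\ge L\gamma_+)\le\delta$. On the systems of Thm. 3.6 with margin $\gamma_-$, failure implies $\mathcal R>L\gamma_-$. For large $L$, every policy fails on one of them with probability greater than $\delta$. Let $\epsilon\to0$. ∎

### B.7 Proof of Thm. 3.9

**(a)** Choose $\epsilon>0$ with $E+3\epsilon<E_\psi$. The compact set $\{\|y\|\le B\}\setminus\operatorname{int}\mathcal S$ is covered by the open sets $\{y:\langle\omega,y\rangle-\psi(\omega)>E+3\epsilon\}$. Choose $\Omega$ to contain the vectors $\omega$ of a finite subcover. Failure then implies

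$$\max_{\omega\in\Omega}\sum_t\phi_t(\omega)>L(E+3\epsilon).$$

The payoffs $\phi_t$ are concave, and they and their supergradients are uniformly bounded on $\Omega$. So online ascent has regret $O(\sqrt L)$ on every outcome sequence [24]. Choose $\mathcal N$ so fine that rounding changes each payoff by at most $\epsilon$. For large $L$, failure therefore implies

$$\sum_t\phi_t(\omega_t)\ge L(E+\epsilon). \tag{14}$$

For $\omega\in\mathcal N$, let $z(\omega)$ attain the minimum in (7). Let $A_t$ denote the accounts after round $t$, and put

$$m_\omega=\max_{0\le t\le L}A_t(\omega,z(\omega))\ge0 .$$

Just before its last update, any account $A(\omega,z)$ was the smallest for that $\omega$, and hence at most $m_\omega$. An account that is never updated stays at zero. So $A_L(\omega,z)\le m_\omega+C$ for every $z$. Summing over all accounts gives

$$\sum_t\phi_t(\omega_t)\le K\sum_\omega m_\omega+CK|\mathcal N|. \tag{15}$$

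Fix deterministic times $t_\omega\in\{0,\dots,L\}$. Then $\sum_\omega A_{t_\omega}(\omega,z(\omega))=\sum_tI_t\,\phi_t(\omega_t)$, where

$$I_t=\mathbb 1\{z_t=z(\omega_t),\ t\le t_{\omega_t}\}$$

is known before $Y_t$ is drawn. By (7), the exponential of this sum has mean at most one. Summing over all choices of the times gives

$$\mathbb E\exp\Big(\sum_\omega m_\omega\Big)\le(L+1)^{|\mathcal N|}.$$

By (14), (15) and Markov's inequality, the failure probability is at most $(e^C(L+1))^{|\mathcal N|}e^{-L(E+\epsilon)/K}$. This is at most $e^{-LE/K}$ for large $L$.

An informed policy plays $z(\omega_t)$ instead. Then $\mathbb E\exp(\sum_t\phi_t(\omega_t))\le1$, and (14) gives the bound $e^{-LE}$.

**(b)** Let $P$ be the law in the statement. We use standard facts about the exponential family of a compactly supported law with a density. The function $\psi^*$ is finite exactly on the interior of the convex hull of the support, and it is continuous there. Each point $y$ of that set is the mean of an exponential tilt $Q$ of $P$, with $\mathrm{KL}(Q\|P)=\psi^*(y)$. Since $E_\psi<E$, some tilt $Q$ has mean outside $\mathcal S$ and satisfies $\mathrm{KL}(Q\|P)<E'<E$ for some $E'$.

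Let $\mathbb P^z$ be the system in which alteration $z$ has law $P$ and all others have law $Q$. It belongs to $\mathcal P(\psi)$. Let $\mathbb Q$ give law $Q$ to every alteration, and put $\Lambda=\sum_t\log\frac{dQ}{dP}(Y_t)$. Each round contributes to exactly one of the $K$ likelihood ratios, so their product is $e^{-\Lambda}$. By the inequality of arithmetic and geometric means,

$$\frac1K\sum_z\frac{d\mathbb P^z}{d\mathbb Q}\ge e^{-\Lambda/K}.$$

Under $\mathbb Q$ the outcomes are i.i.d., whatever the policy. By the law of large numbers, the event $\{\bar Y\notin\mathcal S,\ \Lambda\le LE'\}$ has probability at least $\frac12$ for large $L$. Hence some $z$ satisfies

$$\mathbb P^z(\bar Y\notin\mathcal S)\ge\tfrac12e^{-LE'/K}\ge e^{-LE/K}.$$

Finally, consider the system in which every alteration has law $P$. Its likelihood ratio to $\mathbb Q$ is $e^{-\Lambda}$. The same event shows that every policy fails on it with probability at least $e^{-LE}$. ∎
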